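# The SINR at the LMMSE Estimator Output: Optimal Rates, Outage Probabilities and Sharp Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Signal to Interference and Noise Ratio (SINR) of the linear MMSE estimator when the number of observations and the number $K$ of interferers grow proportionally, at a fixed noise level. Each channel vector is a bounded linear image of a vector with independent centered entries, and the asymptotic variance is assumed not to vanish. For diagonal linear maps and i.i.d. circular entries with eight moments, Kammoun, Kharouf, Hachem and Najim proved a central limit theorem without a rate.

Suppose that the entries of the user of interest have $4+2\delta$ bounded moments and those of the interferers have $3+\delta$, with $0<\delta\le1$. We prove that the SINR falls $x$ standard deviations below its deterministic approximation with probability $\Phi(-x)\exp O((1+x)^{2+\delta}K^{-\delta/2})$ for $0\le x\le c\sqrt K$. The Kolmogorov distance to the Gaussian law is $O(K^{-\delta/2})$. Neither moment exponent can be lowered.

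The central limit theorem itself holds with uniformly integrable fourth moments for the user and tails uniformly $o(t^{-3})$ for the interferers. This tail condition is necessary for white channels with i.i.d. interferers. Finally, when all users have a bounded moment of order above four, the worst standardized SINR has a Gumbel limit.

**Index Terms.** Berry–Esseen Bound, Central Limit Theorem, LMMSE, Moderate Deviations, Outage Probability, Random Matrix Theory, Stein's Method.

## I. Introduction

In many multi-user systems the receiver observes $r=\sum_{k=0}^K s_ky_k+n\in\mathbb C^N$. The symbols $s_k$ are uncorrelated with unit variance, the channel vectors $y_k$ are known, and the noise has covariance $\rho I$. If $s_0$ is recovered by the Linear Minimum Mean Squared Error (LMMSE) estimator, the output SINR is
$$\beta_K=y_0^*Qy_0,\qquad Q=\Big(\rho I+\sum_{k=1}^Ky_ky_k^*\Big)^{-1}.\tag{1}$$
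We consider the random channels
$$y_k=K^{-1/2}R_kw_k,\qquad w_k=(W_{1k},\dots,W_{Nk})^T,\tag{2}$$
where the $R_k$ are deterministic $N\times N$ matrices of bounded norm and the $W_{nk}$ are independent and standardized.

Kammoun, Kharouf, Hachem and Najim [1] treat diagonal $R_k$ and i.i.d. entries with $\mathbb EW^2=0$ and $\mathbb E|W|^8<\infty$. They remark that $4+\epsilon$ moments would suffice. Their main theorem gives deterministic $\bar\beta_K$ and $\Theta_K$ such that $\sqrt K(\beta_K-\bar\beta_K)/\Theta_K$ tends to $\mathcal N(0,1)$.

Such a limit gives no error bound. It also does not identify the size of an outage probability that tends to zero, which is the case of interest for a reliable link. For model (2), with $\rho$ fixed and $\Theta_K$ bounded away from zero, we obtain the following.

- Theorem 1 bounds the *relative* error of the Gaussian outage approximation, down to probabilities $e^{-cK}$, under polynomial moment assumptions. With six moments for user $0$ and four for the others, it gives the optimal rate $K^{-1/2}$ and the optimal Gaussian zone $x=o(K^{1/6})$.
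- Theorem 2 shows that the critical tail exponent of the interferers for the Central Limit Theorem (CLT) is three.
- Theorem 3 treats all $K+1$ users at once. With more than four moments, the number of rare outages is asymptotically Poisson.

### Applicative contexts

Diagonal $R_k$ describe the CDMA, MC-CDMA and multi-antenna systems of [1]. Model (2) also covers users whose antenna correlation matrices have different eigenvectors. It allows real signatures such as BPSK, and interferers whose fading is more impulsive than that of the user of interest.

### About the literature

The CLT for white real channels is due to Tse and Zeitouni [2]. Pan, Guo and Zhou [3] allow unequal powers and prove, under six moments, that a fixed number of SINRs are asymptotically independent. For non-commuting correlations, first order approximations are known; see [4], [5], and [6] for Rician channels.

Outage approximations for Gaussian channels appear in [7], by moment fitting, and in the work of Moustakas and Kazakopoulos [8]. The saddle point formula of [8] concerns a fixed number of correlation matrices and is finer than our estimate in that setting. It relies on a Gaussian limit that is motivated but not proved there.

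For quadratic forms with a deterministic matrix, absolute error bounds are given in [9], [10]. Fang and Koike [11] obtain relative errors, optimal up to a logarithm, for bounded variables and a zero diagonal. Fluctuations of resolvent traces without a fourth moment are studied in [12], [13].

### Principle of the approach

As in [1], we condition on the interferers, and we identify the variance through a linear system. The conditional law is studied by Cramér's change of measure together with Stein's method. Stein identities were applied to moderate deviations in [14], and under a tilted measure in [15].

The main difficulty is the absence of exponential moments. We overcome it by using the positivity of the quadratic form. Large entries and large local fields can then be removed by low rank perturbations of its matrix.

### Paper organization

Section II introduces the deterministic approximations, and Section III states the theorems. Section IV shows by examples that they are sharp. The proofs occupy Sections V and VI and the Appendix.

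### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_1$ for the trace norm. The standard normal distribution function is $\Phi$, and $x_+=\max(x,0)$. Positive constants $c,C$ depend only on $\rho$, $\delta$ and the bounds in the assumptions in force.

## II. First Order Results: The Deterministic Approximations

**A1.** The complex variables $W_{nk}$ are independent, with $\mathbb EW_{nk}=0$, $\mathbb E|W_{nk}|^2=1$ and $\sup_{n,K}\mathbb E|W_{n0}|^4<\infty$. Their laws may depend on $n,k,K$.

**A2.** The noise level $\rho>0$ is fixed, $\|R_k\|\le\sigma_{\max}$ for all $k$ and $K$, and $N/K$ is bounded away from $0$ and $\infty$.

Put $D_k=R_kR_k^*$ and $\Lambda=1+\rho^{-1}\sigma_{\max}^2\sup N/K$.

### A. The centering and the variance

Consider the system, known from [4],
$$T=\Big(\rho I+\frac1K\sum_{k=1}^K\frac{D_k}{a_k}\Big)^{-1},\qquad a_k=1+\frac1K\operatorname{tr}D_kT\quad(1\le k\le K).\tag{3}$$
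Let $\sharp$ denote one of two operations: the identity, or entrywise complex conjugation. For each of them and for $0\le k,\ell\le K$, set
$$P_k=K\,\mathbb E\,y_k(y_k^\sharp)^*,\qquad G_{\ell k}=\frac1K\operatorname{tr}TP_kT^\sharp P_\ell^*.$$
Thus $P_k=D_k$ in the first case and $P_k=R_k\operatorname{diag}(\mathbb EW_{nk}^2)R_k^T$ in the second. With $G=(G_{\ell k})_{\ell,k\ge1}$, $g=(G_{k0})_{k\ge1}$ and $\Delta=\operatorname{diag}(a_k^2)$, let
$$\gamma^\sharp=G_{00}+g^*(K\Delta-G)^{-1}g.$$

**Proposition 1.** *Assume A1 and A2. System (3) has a unique solution $a\in[1,\infty)^K$, and it lies in $[1,\Lambda]^K$. For both operations, $K\Delta-G$ is invertible and $\gamma^\sharp$ is real and bounded.*

With $\kappa_n=\mathbb E|W_{n0}|^4-2-|\mathbb EW_{n0}^2|^2$, define
$$\bar\beta_K=\frac1K\operatorname{tr}D_0T,\qquad \Theta_K^2=\sum_\sharp\gamma^\sharp+\frac1K\sum_{n=1}^N\kappa_n[R_0^*TR_0]_{nn}^2.\tag{4}$$

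**A3.** $\liminf_K\Theta_K^2>0$.

In the setting of [1], the conjugate term vanishes and (4) reduces to the expressions given there. By [1, Theorem 3(1)], the assumptions of that paper imply A3.

### B. The conditional mean and variance

Let $B=(b_{nj})$ be Hermitian. Let $w$ have independent centered entries with $\sigma_n^2=\mathbb E|W_n|^2$ and $\vartheta_n=\mathbb EW_n^2$. Expanding the square shows that $v(B)=\operatorname{Var}(w^*Bw)$ equals
$$\sum_{n,j}\big(\sigma_n^2\sigma_j^2|b_{nj}|^2+\bar\vartheta_n\vartheta_jb_{nj}^2\big)+\sum_n\big(\mathbb E|W_n|^4-2\sigma_n^4-|\vartheta_n|^2\big)b_{nn}^2.\tag{5}$$
For bounded fourth moments and matrices of bounded norm, it follows that
$$v(B)\le CN,\qquad |v(B)-v(B')|+|\mathbb E\,w^*(B-B')w|\le C\|B-B'\|_1.\tag{6}$$

Given the interferers, $K\beta_K$ has mean $m_K=\operatorname{tr}D_0Q$ and variance
$$v_K=\sum_\sharp\operatorname{tr}QP_0Q^\sharp P_0^*+\sum_n\kappa_n[R_0^*QR_0]_{nn}^2.$$
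The tails of the interferers enter through
$$\nu_K=\frac1K+\max_{n,\;k\ge1}\mathbb E\min\Big(|W_{nk}|^2,\frac{|W_{nk}|^4}K\Big)\le2.\tag{7}$$

**Proposition 2.** *Assume A1 and A2.*

1. *For every deterministic matrix $S$, $|\mathbb E\operatorname{tr}S(Q-T)|\le C\|S\|K\nu_K$.*
2. *$|\mathbb Ev_K-K\Theta_K^2|\le CK\sqrt{\nu_K}$.*
3. *$\operatorname{Var}m_K\le CK\nu_K$, and $\log\mathbb Ee^{\lambda(m_K-\mathbb Em_K)}\le C\lambda^2K\nu_K$ for $|\lambda|\le1$.*
4. *$\log\mathbb Ee^{\lambda(v_K-\mathbb Ev_K)}\le C\lambda^2K$ for all real $\lambda$.*

Both propositions are proved in the Appendix.

## III. Second Order Results: Rates and Outage Probabilities

Our main result concerns the outage probability
$$P_{\rm out}(x)=\mathbb P\big(\beta_K\le\bar\beta_K-x\Theta_K/\sqrt K\big).$$

**Theorem 1.** *Assume A1–A3 and, for some $\delta\in(0,1]$,*
$$\sup_{n,K}\mathbb E|W_{n0}|^{4+2\delta}<\infty,\qquad \sup_{n,K,\;k\ge1}\mathbb E|W_{nk}|^{3+\delta}<\infty.$$
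*Then, for all large $K$ and all real $x\le c\sqrt K$,*
$$\left|\log\frac{P_{\rm out}(x)}{\Phi(-x)}\right|\le C\,\frac{(1+x_+)^{2+\delta}}{K^{\delta/2}}.\tag{8}$$
*In particular,*
$$\sup_{t\in\mathbb R}\left|\mathbb P\Big(\frac{\sqrt K}{\Theta_K}(\beta_K-\bar\beta_K)\le t\Big)-\Phi(t)\right|\le CK^{-\delta/2}.\tag{9}$$

**Remark 1** (Comparison with [1]). Under the assumptions of [1, Theorem 3], Theorem 1 applies with $\delta=1$. The CLT of that paper therefore holds at rate $K^{-1/2}$, and $P_{\rm out}(x)\sim\Phi(-x)$ for $x=o(K^{1/6})$.

**Remark 2** (Scope). The relative estimate concerns the lower tail. Under these assumptions, one large entry can make the upper tail decay only polynomially. The constants are not uniform as $\rho\to0$.

If no rate is required, less is needed.

**Theorem 2.** *Assume A1–A3, and that the families $\{|W_{n0}|^4\}$ and $\{|W_{nk}|^2\}$ are uniformly integrable.*

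1. *$\sqrt K(\beta_K-\mathbb E\beta_K)/\Theta_K\to\mathcal N(0,1)$ in distribution.*
2. *The same holds with $\bar\beta_K$ in place of $\mathbb E\beta_K$ if*
$$\lim_{t\to\infty}\ \sup_{n,K,\;k\ge1}t^3\,\mathbb P(|W_{nk}|>t)=0.\tag{10}$$
3. *Suppose that all $R_k=I$ and that the $W_{nk}$, $k\ge1$, share one fixed law. Then (10) is also necessary for the CLT centered at $\bar\beta_K$.*

In the i.i.d. model of [1], a finite fourth moment is thus enough. This is the moment that appears in $\Theta_K$.

Now let $\beta^{(k)},\bar\beta^{(k)},\Theta^{(k)}$ be the quantities (1) and (4) obtained by exchanging users $0$ and $k$.

**Theorem 3.** *Assume A1, A2, $\liminf_K\min_k(\Theta^{(k)})^2>0$, and $\sup_{n,k,K}\mathbb E|W_{nk}|^{4+2\delta}<\infty$ for some $\delta\in(0,1]$. Let $t_k=\bar\beta^{(k)}-x_k\Theta^{(k)}/\sqrt K$, where*
$$\max_k\Phi(-x_k)\to0,\qquad\sum_{k=0}^K\Phi(-x_k)\to\lambda\in(0,\infty).$$
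*Then $\#\{k:\beta^{(k)}\le t_k\}$ converges in distribution to the Poisson law of mean $\lambda$.*

Taking all $x_k$ equal and using $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives the law of the worst user.

**Corollary 1.** *Under the assumptions of Theorem 3 on the channel, $M_K=\max_k\sqrt K(\bar\beta^{(k)}-\beta^{(k)})/\Theta^{(k)}$ satisfies, for every real $t$,*
$$\mathbb P\Big(\sqrt{2\log K}\,M_K-2\log K+\tfrac12\log(4\pi\log K)\le t\Big)\to\exp(-e^{-t}).$$

## IV. Examples: Sharpness of the Results

For $k\ge1$, let $Q_k$ be the resolvent in (1) with $y_k$ removed, and let $Z_k=1+y_k^*Q_ky_k$. We shall often use
$$Q=Q_k-\frac{Q_ky_ky_k^*Q_k}{Z_k},\qquad y_k^*Q=\frac{y_k^*Q_k}{Z_k},\qquad\|Q-Q_k\|_1=\frac{\|Q_ky_k\|^2}{Z_k}\le\frac1\rho.\tag{11}$$

### A. The white channel

Let all $R_k=I$, and let the entries of the interferers have the law of $W$. We claim that, with $A^2=2\Lambda(\rho+2)$,
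$$\mathbb E\beta_K-\bar\beta_K\ge cK\,\mathbb P(|W|>A\sqrt K)-C/K.\tag{12}$$

Put $b=\mathbb E\beta_K$ and $a'=\mathbb EZ_1$. Then $a'\le\Lambda$ and $a'=1+b+O(1/K)$. The identity $\sum_k(1-1/Z_k)=N-\rho\operatorname{tr}Q$ gives $\mathbb E(1/Z_1)=1-N/K+\rho b$. Hence
$$1-\frac NK+\rho b-\frac1{1+b}=\mathbb E\frac{(Z_1-a')^2}{a'^2Z_1}+O(1/K)\ge c\,\mathbb P(Z_1\ge2\Lambda)-C/K.$$
As a function of $b\ge0$, the left side vanishes at $\bar\beta_K$ and has derivative in $[\rho,\rho+1]$.

By Cauchy–Schwarz, $Z_1\ge|W_{n1}|^2/(K[Q_1^{-1}]_{nn})$ for each $n$. By Markov's inequality, $[Q_1^{-1}]_{nn}\le\rho+2$ with probability at least $1/2$. Let $p=\mathbb P(|W|>A\sqrt K)\le C/K$. Independence of the entries gives $\mathbb P(Z_1\ge2\Lambda)\ge1-(1-p/2)^N\ge cKp$. This proves (12).

Now let user $0$ be standard complex Gaussian. Then $\Theta_K^2\ge G_{00}\ge c$, with $\sharp$ the identity. Let $\mathbb P(|W|>t)\asymp t^{-3-\delta'}$ with $0<\delta'<\delta$, so that $K\nu_K\le CK^{(1-\delta')/2}$.

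By (12) and Proposition 2, we have $m_K-K\bar\beta_K\ge cK^{(1-\delta')/2}$ and $v_K\asymp K$ outside an event of probability $O(1/K)$. Proposition 3 below, applied conditionally with exponent $1$, gives
$$P_{\rm out}(0)\le\tfrac12-cK^{-\delta'/2}$$
for large $K$. So (9) fails, and the exponent $3+\delta$ cannot be lowered.

### B. A user orthogonal to the interferers

Let $R_0$ project on the first $n=\lfloor N/2\rfloor$ coordinates, let $R_k=I-R_0$ for $k\ge1$, and let the $W_{j0}$ be i.i.d. with $\mathbb E|W_{10}|^4>1$. Then $K\rho\beta_K=\sum_{j\le n}|W_{j0}|^2$, and $\bar\beta_K$ and $\Theta_K^2/K$ are the exact mean and variance of $\beta_K$.

By Ibragimov's theorem [16], (9) forces $\mathbb E|W_{10}|^4\mathbf 1(|W_{10}|^2>t)=O(t^{-\delta})$. Hence the exponent $4+2\delta$ cannot be lowered.

For complex Gaussian entries, Cramér's theorem [17, Ch. VIII] shows that the logarithm in (8) is equivalent to $-x^3/(3\sqrt n)$ when $1\ll x\ll\sqrt n$. For $\delta=1$, the order of (8) and the zone $o(K^{1/6})$ are therefore optimal.

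## V. Proof of Theorem 1

### A. Preliminaries

The derivative of $\log\Phi(-t)$ is bounded in modulus by $1+t_+$, and by $e^{-t^2/2}$ for $t\le0$. Hence, if $x'=(1+a)x+b$ with $|a|\le1/2$,
$$\Big|\log\frac{\Phi(-x')}{\Phi(-x)}\Big|\le C\big((1+x_+)^2|a|+(1+x_+)|b|+b^2\big).\tag{13}$$

The conditional law of the SINR is governed by the next result, proved in Section V-C.

**Proposition 3.** *Let $w\in\mathbb C^N$ have independent centered entries with $\mathbb E|W_n|^{4+2\delta}\le M$, where $0<\delta\le1$. Let $0\preceq B\preceq I$, and suppose that $w^*Bw$ has mean $m$ and variance $v\ge v_0N$, with $v_0>0$. Then, for $N\ge N_0$ and all real $x\le c\sqrt N$,*
$$\left|\log\frac{\mathbb P(w^*Bw\le m-x\sqrt v)}{\Phi(-x)}\right|\le C\frac{(1+x_+)^{2+\delta}}{N^{\delta/2}}.$$
*Here $N_0,c,C$ depend only on $\delta,M,v_0$.*

The following lemma is proved in Appendix C. Its point is that the right side contains no power of $L$.

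**Lemma 1.** *Let $L=1/(16\sqrt s)\ge1$. Let $u\in\mathbb C^N$ have independent centered entries with $|U_n|\le L$ and bounded fourth moments. If $H$ is a quadratic form on $\mathbb C^N=\mathbb R^{2N}$ whose real symmetric matrix has norm at most $2$, then*
$$\log\mathbb Ee^{s(H(u)-\mathbb EH(u))}\le CNs^2.$$

We also use two classical facts.

**Lemma 2.**

1. *(Talagrand [18].) If $u$ has independent entries with $|U_n|\le L$, and $\mathcal K$ is closed and convex with $\mathbb P(u\in\mathcal K)\ge1/2$, then $\mathbb E\exp(\operatorname{dist}(u,\mathcal K)^2/(16L^2))\le2$.*
2. *([19, Lemma 2.3].) The bounded solution of $\varphi'(t)-t\varphi(t)=\mathbf 1(t\le z)-\Phi(z)$ satisfies $|\varphi|,|\varphi'|,|t\varphi(t)|\le1$, and $t\varphi(t)$ is increasing. In particular, the total variation $\mathrm{TV}(\varphi')$ is at most $3$.*

### B. Averaging over the interferers

Put $s=(1+x_+)/\sqrt K$, which is small if $c$ is small and $K$ is large. Set
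$$\varepsilon=Ks^{2+\delta},\qquad e_m=|m_K-K\bar\beta_K|,\qquad e_v=|v_K-K\Theta_K^2|.$$
The moment assumption gives $\nu_K\le CK^{-(1+\delta)/2}$. Hence $\nu_K\le Cs^{1+\delta}$ and $\sqrt{\nu_K}\le Cs^\delta$. Proposition 2 and Jensen's inequality give
$$\log\mathbb Ee^{\lambda e_m}\le C\lambda K\nu_K\quad(0\le\lambda\le1),\qquad\log\mathbb Ee^{\lambda e_v}\le CK(\lambda\sqrt{\nu_K}+\lambda^2)\quad(\lambda\ge0).\tag{14}$$

Let $\mathcal G=\{e_m\le Ks,\ e_v\le K\Theta_K^2/2\}$. By (14), $\mathbb P(\mathcal G^c)\le2e^{-cKs}$. Since $\Phi(-x)\ge e^{-CKs^2}$ and $Ks\ge\sqrt K$, we get $\mathbb P(\mathcal G^c)\le\Phi(-x)/K$.

On $\mathcal G$, apply Proposition 3 conditionally to $B=\rho\sigma_{\max}^{-2}R_0^*QR_0$. The standardized threshold is $(1+a)x+b$, with
$$|a|\le\min(1/2,Ce_v/K),\qquad|b|\le Ce_m/\sqrt K\le C(1+x_+).$$
By (13), the conditional outage probability lies between $\Phi(-x)e^{-X}$ and $\Phi(-x)e^X$, where $X=C(\varepsilon+se_m+s^2e_v)$.

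By (14) and Cauchy–Schwarz, $\mathbb EX\le\log\mathbb Ee^X\le C\varepsilon$. Jensen's inequality now yields
$$\mathbb P(\mathcal G)\,e^{-C\varepsilon/\mathbb P(\mathcal G)}\le\frac{P_{\rm out}(x)}{\Phi(-x)}\le e^{C\varepsilon}+\frac1K,$$
which proves (8).

For $x\le K^{\delta/(4+2\delta)}$, (8) bounds $|P_{\rm out}(x)-\Phi(-x)|$ by $C\Phi(-x)(1+x_+)^3K^{-\delta/2}$. Larger $x$ follow by monotonicity. This proves (9). ∎

### C. Proof of Proposition 3

Let $s_0$ be a small constant. For $s\in[N^{-1/2},s_0]$, put
$$L=\frac1{16\sqrt s},\qquad\varepsilon=Ns^{2+\delta}.$$
In Steps 1–5, the vector $u$ has independent centered entries with $|U_n|\le L$ and bounded moments of order $4+2\delta$. For $0\preceq B\preceq I$, write $F=u^*Bu-\mathbb Eu^*Bu$ and $v=v(B)$. These steps show that, if $v\ge v_0N$,
$$\left|\log\frac{\mathbb P(F\le-x\sqrt v)}{\Phi(-x)}\right|\le C\varepsilon\qquad\text{for }x\le s\sqrt v/2.\tag{15}$$
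Steps 1–3 estimate the Laplace transform and do not use the lower bound on $v$. Steps 4 and 5 give the normal approximation under the tilted law. Step 6 removes the boundedness assumption.

For $0\le\theta\le s$, define
$$\mathcal Z_B(\theta)=\mathbb Ee^{-\theta F}\ge1,\qquad\langle X\rangle=\frac{\mathbb EXe^{-\theta F}}{\mathcal Z_B(\theta)},$$
$$\mathcal E=\sup_{0\preceq B\preceq I}\ \sup_{0<\theta\le s}\ \frac1\theta\Big|\log\mathcal Z_B(\theta)-\frac{\theta^2v(B)}2\Big|.$$
The number $\mathcal E$ is finite because $u$ is bounded. Set
$$h_n=\sum_{j\ne n}b_{nj}U_j,\qquad\xi_n=b_{nn}(|U_n|^2-\mathbb E|U_n|^2)+\Re(\bar U_nh_n),\qquad\eta_n=\xi_n+\Re(\bar U_nh_n).$$
Then $F=\sum_n\xi_n$, and $F_n=F-\eta_n$ does not depend on $U_n$.

Let $\mathbb E_n$ integrate $U_n$ alone, under its original law, so that $\mathbb E_n\xi_n=\mathbb E_n\eta_n=0$. The tilted conditional expectation given the other entries is
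$$\langle X\rangle_n=\mathbb E_np_nX,\qquad p_n=e^{-\theta\eta_n}/\mathbb E_ne^{-\theta\eta_n}\le e^{\theta|\eta_n|}.$$
Finally let $\tau_n=\mathbb E_n\xi_n\eta_n$ and $V=\sum_n\tau_n$. Then $|\tau_n|\le C(1+|h_n|)^2$ and $\mathbb EV=v$.

Call the index $n$ *small* if $|h_n|\le L$, *large* if $\theta L|h_n|>\log L$, and *medium* otherwise. The class of $n$ does not depend on $U_n$.

#### Step 1: Estimates under the tilted law

By Jensen, Cauchy–Schwarz and Lemma 1, every bounded $X$ satisfies
$$\langle X\rangle\le2\log\mathbb Ee^{X/2-\theta F}\le\log\mathbb Ee^X+CNs^2.\tag{16}$$
Since $Ns^2\ge1$, Lemma 1 and (16) give
$$\langle|H-\mathbb EH|\rangle\le CNs\tag{17}$$
for every real quadratic form $H$ of bounded norm. The same holds for linear forms with bounded coefficients, whose Laplace transforms factorize.

We have $\mathbb E|h_n|^4\le C$. So the convex set $\{u:\sum_n|h_n(u)|^4\le C'N\}$ has probability at least $1/2$ for a suitable $C'$. Project $u$ onto this set. Lemma 2(1) and (16) give a decomposition $h=h'+h''$ with
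$$\sum_n|h_n'|^4\le CN,\qquad\langle\|h''\|^2\rangle\le CL^2Ns^2\le CNs.\tag{18}$$
As $|h_n|\le2\max(|h_n'|,|h_n''|)$, we have, for $r>0$,
$$\sum_{|h_n|>r}|h_n|^2\le CN/r^2+4\|h''\|^2.\tag{19}$$
For the same reason,
$$\Big\langle\sum_{n\text{ not small}}|h_n|^2\Big\rangle\le CNs,\qquad\Big\langle\sum_{n\text{ small}}(1+|h_n|)^3\Big\rangle\le CN+CLNs\le CN.\tag{20}$$

We now use positivity. Let $\Pi$ be an orthogonal projection of rank $r$ and let $B'=B-B\Pi B$. Since $B\Pi B\preceq B^2\preceq B$, we have $0\preceq B'\preceq I$. By (6) and the definition of $\mathcal E$,
$$\big\langle e^{\theta\|\Pi Bu\|^2}\big\rangle=\frac{\mathbb Ee^{-\theta u^*B'u}}{\mathbb Ee^{-\theta u^*Bu}}\le e^{\theta(Cr+2\mathcal E)}.\tag{21}$$

This has two consequences. First, the case $r=1$ and Jensen's inequality give $\langle|z^*Bu|^2\rangle\le C\|z\|^2(1+\mathcal E)$ for deterministic $z$. For $\theta=0$ this bound is immediate. Now
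$$\tau_n=b_{nn}^2\operatorname{Var}|U_n|^2+3b_{nn}\Re\big(h_n\mathbb E\bar U_n|U_n|^2\big)+2\mathbb E_n(\Re\bar U_nh_n)^2,$$
and $h_n=(Bu)_n-b_{nn}U_n$. So $V-v$ is a sum of terms covered by (17) and of $\Re z^*Bu$, where $\|z\|^2\le CN$. Therefore
$$\langle|V-v|\rangle\le C\big(Ns+\sqrt{N\mathcal E}\big).\tag{22}$$

Second, recall that $\theta L^2\le1/256$. A large index thus satisfies $|(Bu)_n|\ge|h_n|/2$ and $\theta|(Bu)_n|^2\ge64\log^2L$. Let $X=\theta\sum_{n\text{ large}}|(Bu)_n|^2$. Summing (21) over the possible sets $\mathcal I$ of large indices gives
$$\langle e^{X/2}\rangle\le\sum_{\mathcal I}e^{-32|\mathcal I|\log^2L}\,e^{C|\mathcal I|+2\theta\mathcal E}\le e^{2\theta\mathcal E+CNs^3}.$$
Hence $\langle X\rangle\le4\theta\mathcal E+CNs^3$, and
$$\Big\langle\sum_{n\text{ large}}L|h_n|\Big\rangle\le\frac{4L^2}{\log L}\langle X\rangle\le\frac{\mathcal E}{\log L}+CNs^2.\tag{23}$$

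#### Step 2: An approximate Stein identity

Let $f$ be absolutely continuous, with $|f|\le1$, $|f'|\le Cs$ and $f'$ of bounded variation. Then
$$\langle(F+\theta v)f(F)-vf'(F)\rangle=\sum_n\langle\mathcal R_n\rangle+\big\langle(v-V)(\theta f-f')(F)\big\rangle,$$
where $\mathcal R_n=\langle\xi_nf(F)+\tau_n(\theta f-f')(F)\rangle_n$. The last term is controlled by (22). We bound $\mathcal R_n$ in each class.

*Large indices.* Directly, $|\mathcal R_n|\le CL|h_n|+Cs|h_n|^2$.

*Medium indices.* Here $|\xi_n|,|\eta_n|\le C|h_n|(1+|U_n|)$. By convexity, $L^{t/L}\le1+t$ on $[0,L]$, so
$$e^{\theta|\eta_n|}\le CL^{2|U_n|/L}\le C(1+|U_n|)^2.$$
Thus $\mathbb E_n|\xi_n\eta_n|e^{\theta|\eta_n|}\le C|h_n|^2$. It follows that $\langle|\xi_n\eta_n|\rangle_n\le C|h_n|^2$ and
$$|\langle\xi_n\rangle_n|\le|\mathbb E_n\xi_n(e^{-\theta\eta_n}-1)|\le Cs|h_n|^2.$$
As $|f(F)-f(F_n)|\le Cs|\eta_n|$, we get $|\mathcal R_n|\le Cs|h_n|^2$.

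*Small indices.* Let $\chi_n=(1+|U_n|)(1+|U_n|+|h_n|)$. Then $|\xi_n|,|\eta_n|,|\tau_n|^{1/2}\le C\chi_n$ and $s\chi_n\le C$. Consequently
$$c\le p_n\le C,\qquad p_n=1-\theta\eta_n+O(s^2\chi_n^2).$$
Insert this expansion in $\mathcal R_n$. The terms $-\theta f(F_n)\mathbb E_n\xi_n\eta_n$ and $\theta\tau_nf(F_n)$ cancel, leaving
$$\mathcal R_n=\mathbb E_n\xi_n\big(f(F)-f(F_n)\big)-\tau_n\mathbb E_nf'(F)+O(s^2\mathbb E_n\chi_n^3).$$
The error is at most $Cs^{1+\delta}\mathbb E_n\chi_n^{2+\delta}\le Cs^{1+\delta}(1+|h_n|)^3$.

Let $U_n^1,U_n^2$ be fresh copies of $U_n$ with its original law, and let $\tilde{\mathbb E}$ integrate them. Let $\xi_n^i,\eta_n^i$ be the corresponding values of $\xi_n,\eta_n$. The main term equals
$$\tilde{\mathbb E}\,\xi_n^1\eta_n^1\int_0^1\big(f'(F_n+t\eta_n^1)-f'(F_n+\eta_n^2)\big)\,dt.$$
Put $\alpha_n=1+|U_n^1|+|U_n^2|$, $r_n=\alpha_n(\alpha_n+|h_n|)$ and
$$J=\sup_{y\in\mathbb R}\Big\langle\sum_{n\text{ small}}\tilde{\mathbb E}\,r_n^2\,\mathbf 1(|F_n-y|\le Cr_n)\Big\rangle.$$
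Integrating in $y$ against the variation measure of $f'$ bounds the total contribution of the main terms by $C\,\mathrm{TV}(f')J$.

Together with (20), (22) and (23), this gives
$$\big|\langle(F+\theta v)f(F)-vf'(F)\rangle\big|\le C\Big(Ns^{1+\delta}+s\sqrt{N\mathcal E}+\frac{\mathcal E}{\log L}+\mathrm{TV}(f')J\Big).\tag{24}$$

#### Step 3: The Laplace transform

Take $f=1$ in (24). The left side becomes the modulus of the derivative of $\log\mathcal Z_B(\theta)-\theta^2v/2$. Integrate in $\theta$ and take the supremum over $B$:
$$\mathcal E\le C\big(Ns^{1+\delta}+s\sqrt{N\mathcal E}+\mathcal E/\log L\big).$$
If $s_0$ is small, then $C/\log L\le1/4$. Also $Cs\sqrt{N\mathcal E}\le\mathcal E/4+C^2Ns^2$. Therefore
$$\mathcal E\le CNs^{1+\delta},\qquad|\log\mathcal Z_B(\theta)-\theta^2v/2|\le C\varepsilon.\tag{25}$$

#### Step 4: Anti-concentration

From now on $v\ge v_0N$. We first show that
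$$\langle\mathbf 1(|F-y|\le r)\rangle\le C(sr)^\delta\qquad(y\in\mathbb R,\ r\ge1).\tag{26}$$
Let $\psi(t)=\max(-2,\min(2,t-y))$ and $\ell_n=\inf_{z\in\mathbb R}\mathbb E_n\min(1,(\eta_n-z)^2)$. For a small index, write the conditional covariance of $\eta_n$ and $\psi(F)$ using two independent copies. Since $\psi$ is nondecreasing and $p_n\ge c$,
$$\big\langle(\eta_n-\langle\eta_n\rangle_n)\psi(F)\big\rangle_n\ge c\,\ell_n\langle\mathbf 1(|F-y|\le1)\rangle_n.$$
The sum $\sum_n\eta_n$ is a centered quadratic form of bounded norm. Moreover $|\eta_n|\le C|h_n|^2$ if $n$ is not small, and $|\langle\eta_n\rangle_n|\le Cs(1+|h_n|)^2$ if it is. Summing over small indices and using (17) and (20), we obtain
$$\Big\langle\mathbf 1(|F-y|\le1)\sum_{n\text{ small}}\ell_n\Big\rangle\le CNs.\tag{27}$$

Let $\mathcal H=\{V\ge v/2,\ \|h''\|^2\le c_1N\}$. By (18), (22) and (25), $\langle\mathbf 1_{\mathcal H^c}\rangle\le Cs^\delta$. By (19), we can fix constants $c_1$ and $r_0$ so that $\sum_{|h_n|>r_0}|\tau_n|\le v/4$ on $\mathcal H$. We take $s_0$ small enough that $L\ge r_0$.

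On $\mathcal H$, at least $cN$ indices then have $|h_n|\le r_0$ and $\tau_n\ge c$. For each of them, Cauchy–Schwarz gives $\mathbb E_n\eta_n^2\ge c$, while $\mathbb E_n|\eta_n|^{2+\delta}\le C$. Truncation at a large constant gives
$$4\ell_n\ge\tilde{\mathbb E}\min\big(1,(\eta_n^1-\eta_n^2)^2\big)\ge c.$$
So (27) implies $\langle\mathbf 1_{\mathcal H}\mathbf 1(|F-y|\le r)\rangle\le\min(1,Csr)$ for $r\ge1$, and (26) follows.

We now bound $J$. For a small index, the event $|U_n|\le C$ has tilted conditional probability at least $c$, and on it $|F-F_n|\le Cr_n$. We may therefore replace $F_n$ by $F$ in $J$, at the cost of larger constants.

Next, $r_n\le3\max(\alpha_n^2,\alpha_n|h_n'|,\alpha_n|h_n''|)$. By (18),
$$\sum_n\tilde{\mathbb E}\,r_n^2\mathbf 1(|F-y|\le Cr_n)\le C\sum_n\tilde{\mathbb E}\,\alpha_n^4\mathbf 1(|F-y|\le C\alpha_n^2)+\frac{CN}{1+|F-y|^2}+C\|h''\|^2.$$
Apply (26) to the first term, using $\tilde{\mathbb E}\alpha_n^{4+2\delta}\le C$. Apply it on dyadic intervals to the second term, and apply (18) to the third. The result is
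$$J\le CNs^\delta.\tag{28}$$

#### Step 5: Proof of (15)

Let $S=(F+\theta v)/\sqrt v$ and $d=\sqrt Ns^{1+\delta}\le\varepsilon$. By (24), (25) and (28),
$$|\langle S\varphi(S)-\varphi'(S)\rangle|\le Cd$$
whenever $|\varphi|,|\varphi'|\le1$ and $\mathrm{TV}(\varphi')\le3$. Apply this to the functions of Lemma 2(2) and to $\varphi(t)=\max(-1,\min(1,t))$. We get
$$\sup_z|\langle\mathbf 1(S\le z)\rangle-\Phi(z)|\le Cd,\qquad\langle|S|\rangle\le2+Cd.\tag{29}$$

Let $0\le x\le s\sqrt v/2$ and $\theta=x/\sqrt v$. Then
$$\mathbb P(F\le-x\sqrt v)=\mathcal Z_B(\theta)e^{-x^2}\big\langle e^{xS}\mathbf 1(S\le0)\big\rangle.$$
The function $e^{xt}\mathbf 1(t\le0)$ has variation at most $2$. Its Gaussian mean is $e^{x^2/2}\Phi(-x)\asymp1/(1+x)$. By (25) and (29),
$$\mathbb P(F\le-x\sqrt v)=\Phi(-x)\,e^{O(\varepsilon)}\big(1+O((1+x)d)\big).$$
Since $(1+x)d\le C\varepsilon$, this proves the upper bound in (15). It also proves the lower bound if $(1+x)d\le c_0$, for a small constant $c_0$.

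Suppose that $(1+x)d>c_0$, so that $\varepsilon\ge c$. For a large constant $C_1$ and every $\theta\in[0,s]$,
$$\langle\mathbf 1(|S|\le C_1d)\rangle\ge c\min(1,d)\ge c/(1+x).$$
This follows from the first bound in (29) when $d$ is below a small constant, and from the second bound otherwise. Take $x'=x+C_1d$ and $\theta=x'/\sqrt v$, which is at most $s$ if $s_0$ is small. The event $|S|\le C_1d$ implies $F\le-x\sqrt v$, and $x'd\le C\varepsilon$. Hence
$$\mathbb P(F\le-x\sqrt v)\ge\mathcal Z_B(\theta)\,e^{-x'^2-C_1x'd}\frac c{1+x}\ge\Phi(-x)e^{-C\varepsilon}.$$

Finally let $x<0$. If $d\le c_0$, use (29) with $\theta=0$. Otherwise $\varepsilon\ge c_0$, and (15) follows from the case $x=0$ by monotonicity, because $1/2\le\Phi(-x)\le1$.

#### Step 6: Unbounded entries

By monotonicity we may assume $x\ge-\sqrt N$, so that $y=m-x\sqrt v\le CN$. Take $s=A(1+x_+)/\sqrt N$ with a large constant $A$. Choose $c$ and $N_0$ so that $s\le s_0$.

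Let $\pi_n=\mathbb P(|W_n|>L/2)\le Cs^{2+\delta}$. Let $\hat w$ have independent entries, distributed as $W_n$ given $|W_n|\le L/2$, and put $u=\hat w-\mathbb E\hat w$. Then $|U_n|\le L$ and $\|\mathbb E\hat w\|\le C\sqrt Ns^{3/2+\delta}$. The second moments of $U_n$ and $W_n$ differ by $O(s^{1+\delta})$, and their fourth moments by $O(s^\delta)$.

For a set $\mathcal I$ of indices, let $\Pi_{\mathcal I}$ project on the span of the columns of $B^{1/2}$ indexed by $\mathcal I$. Set
$$B_{\mathcal I}=B^{1/2}(I-\Pi_{\mathcal I})B^{1/2}.\tag{30}$$
Then $0\preceq B_{\mathcal I}\preceq B$ and $\|B-B_{\mathcal I}\|_1\le|\mathcal I|$. The form $w^*B_{\mathcal I}w$ does not involve the entries in $\mathcal I$. Conditioning on the set of entries larger than $L/2$ gives
$$\prod_n(1-\pi_n)\,\mathbb P(\hat w^*B\hat w\le y)\le\mathbb P(w^*Bw\le y)\le\sum_{\mathcal I}\Big(\prod_{n\in\mathcal I}\pi_n\Big)\mathbb P(\hat w^*B_{\mathcal I}\hat w\le y).\tag{31}$$

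The square roots of $\hat w^*B_{\mathcal I}\hat w$ and $u^*B_{\mathcal I}u$ differ by at most $\|\mathbb E\hat w\|$. Thus $\mathbb P(\hat w^*B_{\mathcal I}\hat w\le y)$ lies between the two values $\mathbb P(u^*B_{\mathcal I}u\le y\pm CNs^{1+\delta})$. By (5) and (6), their standardized thresholds have the form $(1+a)x+b$, with
$$|a|\le C(s^\delta+|\mathcal I|/N),\qquad|b|\le C(\sqrt Ns^{1+\delta}+|\mathcal I|/\sqrt N).$$

Suppose that $|\mathcal I|\le c_2Ns$, with $c_2$ small. Then the variance of $u^*B_{\mathcal I}u$ is at least $v_0N/2$. For $A$ large and $s_0$ small, both thresholds are in the range of (15). By (15) and (13),
$$\mathbb P(\hat w^*B_{\mathcal I}\hat w\le y)=\Phi(-x)\,e^{O(\varepsilon+s|\mathcal I|)}.$$
For larger $\mathcal I$, the upper bound in this estimate is trivial, since $\Phi(-x)\ge e^{-CNs^2}$. As $\sum_n\pi_n\le C\varepsilon$, (31) gives $\mathbb P(w^*Bw\le y)=\Phi(-x)e^{O(\varepsilon)}$. This proves Proposition 3, and with it Theorem 1. ∎

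## VI. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Uniform integrability gives $\nu_K\to0$. By Proposition 2, both $(m_K-\mathbb Em_K)/\sqrt K$ and $v_K/K-\Theta_K^2$ tend to $0$ in probability.

Let $w^r$ be $w_0$ with its entries truncated at a fixed level $r$ and recentered. Separating diagonal and off-diagonal terms gives, for $B$ of bounded norm,
$$\operatorname{Var}\big(w_0^*Bw_0-(w^r)^*Bw^r\big)\le CN\max_n\big(\mathbb E|W_{n0}-W_n^r|^4\big)^{1/2}.$$
The maximum tends to $0$ as $r\to\infty$, uniformly in $K$. Apply Proposition 3 to $w^r$, let $K\to\infty$, and then let $r\to\infty$. This shows that the standardized form $w_0^*Bw_0$ is asymptotically normal, uniformly over $0\preceq B\preceq CI$ with $v(B)\ge cN$. Conditioning on the interferers proves part 1.

Since $\Theta_K\asymp1$, the CLT centered at $\bar\beta_K$ is now equivalent to $\sqrt K(\mathbb E\beta_K-\bar\beta_K)\to0$. The expectation in (7) equals
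$$\frac4K\int_0^{\sqrt K}t^3\,\mathbb P(|W_{nk}|>t)\,dt+2\int_{\sqrt K}^\infty t\,\mathbb P(|W_{nk}|>t)\,dt.$$
So (10) gives $\nu_K=o(K^{-1/2})$, and Proposition 2(1) proves part 2.

In the setting of part 3, the CLT and (12) force $K^{3/2}\mathbb P(|W|>A\sqrt K)\to0$. By monotonicity of the tail, this is (10). ∎

### B. Proof of Theorem 3

All previous estimates are uniform in the choice of the user of interest, and now $\nu_K\le C/K$. By Theorem 1, replacing each $x_k$ by $\min(x_k,2\sqrt{\log K})$ changes the count with probability $o(1)$. It changes $\sum_k\Phi(-x_k)$ by $o(1)$. We may thus assume $0\le x_k\le2\sqrt{\log K}$, so that $q_k=\Phi(-x_k)\ge K^{-3}$.

*Step 1: Conditional outage probabilities.* Let $\mathcal J$ be $\{k\}$ or $\{j,k\}$. Let $Q_{\mathcal J}$ be the resolvent built from all users outside $\mathcal J$, and let $\beta_{k,\mathcal J}=y_k^*Q_{\mathcal J}y_k$.

Condition on the users outside $\mathcal J$. By Proposition 2, (6) and (11), with probability $1-O(K^{-10})$ the conditional mean and variance of $K\beta_{k,\mathcal J}$ are within $K^{1/4}$ of $K\bar\beta^{(k)}$ and within $K^{3/4}$ of $K(\Theta^{(k)})^2$, respectively. On that event, Proposition 3 and (13) give, uniformly,
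$$\mathbb P(\beta_{k,\mathcal J}\le t\mid Q_{\mathcal J})=q_k(1+o(1))\qquad\text{for }t_k\le t\le t_k+K^{-2/3}.\tag{32}$$

The same estimate holds if the matrix $B$ of this form is replaced by the matrix $B_{\{n\}}$ of (30). That form is smaller and does not involve $W_{nk}$. Let $E_k=\{\max_n|W_{nk}|\le K^{1/4}\}$. A union bound over $n$ gives, on the same event,
$$\mathbb P(\beta_{k,\mathcal J}\le t_k,\ E_k^c\mid Q_{\mathcal J})\le CK^{-\delta/2}q_k.\tag{33}$$

*Step 2: Two users.* Let $\mathcal J=\{j,k\}$. By (11),
$$0\le\beta_{k,\mathcal J}-\beta^{(k)}\le|y_j^*Q_{\mathcal J}y_k|^2,$$
and likewise for $j$. We claim that
$$\mathbb P\big(|y_j^*Q_{\mathcal J}y_k|^2>K^{-2/3},\ E_j\cap E_k\big)=O(K^{-10}).\tag{34}$$
Let $u,u'$ be $w_j,w_k$ truncated at $K^{1/4}$ and recentered, and let $M=R_j^*Q_{\mathcal J}R_k$. The centering vectors have norm $O(K^{-1/4})$. Hence $w_j^*Mw_k=u^*Mu'+O(\sqrt K)$ on $E_j\cap E_k$.

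For $p\ge4$, the entries of $u,u'$ have $p$th moments $O(K^{p/4-1})$. Rosenthal's inequality gives $\mathbb E\|u'\|^p=O(K^{p/2})$ and $\mathbb E|(Mu')_n|^p=O(K^{p/4-1})$. Applied once more, it gives
$$\mathbb E|u^*Mu'|^p\le C_p\,\mathbb E\Big(\|Mu'\|^p+K^{p/4-1}\sum_n|(Mu')_n|^p\Big)=O(K^{p/2}).$$
Markov's inequality with $p=60$ proves (34).

*Step 3: The Chen–Stein method.* Define
$$I_k=\mathbf 1(\beta^{(k)}\le t_k,\ E_k),\qquad I_k^j=\mathbf 1(\beta_{k,\{j,k\}}\le t_k,\ E_k)\le I_k.$$
Put $X=\sum_kI_k$ and $X^j=\sum_{k\ne j}I_k^j$. By (33), $X$ equals the number of outages with probability $1-o(1)$. The variable $X^j$ does not depend on $y_j$.

By [20, Lemma 1.1.1], the total variation distance from $X$ to the Poisson law of mean $\sum_jq_j$ is at most
$$\sup_f\Big|\mathbb E\Big[Xf(X)-\sum_jq_jf(X+1)\Big]\Big|,$$
where $f$ and its increments are bounded by $1$. Comparing both terms with $f(X^j+1)$ bounds this by
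$$\sum_j\Big(\mathbb E\big|\mathbb E(I_j\mid y_k,\,k\ne j)-q_j\big|+q_j\mathbb E(X-X^j)+\sum_{k\ne j}\mathbb EI_j(I_k-I_k^j)\Big).$$
By (32), (33) and $\max_kq_k\to0$, the first two terms are $o(q_j)$.

Outside the event in (34), $I_j(I_k-I_k^j)=1$ requires
$$\beta_{j,\mathcal J}\le t_j+K^{-2/3}\qquad\text{and}\qquad t_k<\beta_{k,\mathcal J}\le t_k+K^{-2/3}.$$
These two events are independent given $Q_{\mathcal J}$. By (32), $\mathbb EI_j(I_k-I_k^j)=o(q_jq_k)+O(K^{-10})$. The whole bound therefore tends to $0$. ∎

## Appendix

### A. Proof of Proposition 1

We use a contraction argument for ratios, in the spirit of [5]. For $a\in[1,\infty)^K$, define $T(a)$ by the first formula in (3), and let $\Psi_k(a)=1+K^{-1}\operatorname{tr}D_kT(a)\in[1,\Lambda]$. Brouwer's theorem gives a fixed point $a$.

Let $a'\in[1,\Lambda]^K$, and put $r=\max_k\max(a_k/a_k',a_k'/a_k)$ and $e=\max_k|a_k'-\Psi_k(a')|$. Then $r^{-1}T(a)\preceq T(a')\preceq rT(a)$. So the ratio $\Psi_k(a')/\Psi_k(a)$ and its inverse are at most $1+(r-1)(1-1/\Lambda)$. It follows that $r-1\le(r-1)(1-1/\Lambda)+\Lambda e$, that is, $r-1\le\Lambda^2e$. Hence
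$$\max_k|a_k'-a_k|+\|T(a')-T(a)\|\le Ce.\tag{35}$$
In particular the fixed point is unique.

The array $(G_{\ell k})_{\ell,k\ge0}$ is Hermitian with bounded entries. If $y'$ is a fresh copy of $y_\ell$, then $G_{\ell k}=K\,\mathbb E(y'^*Ty_k)(y_k^*Ty')^\sharp$. So $|G_{\ell k}|\le K^{-1}\operatorname{tr}D_\ell TD_kT$ for both operations. For $A=K^{-1}G\Delta^{-1}$, this gives
$$\sum_k|A_{\ell k}|a_k\le\frac1K\operatorname{tr}D_\ell T(T^{-1}-\rho I)T\le a_\ell-1\le(1-1/\Lambda)a_\ell.$$
The Neumann series shows that $(I-A)^{-1}$ exists and has maximum row sum norm at most $\Lambda^2$. Since $K\Delta-G=K(I-A)\Delta$, the remaining claims follow. ∎

### B. Proof of Proposition 2

Write $\nu=\nu_K$ and $\omega(t)=\min(|t|,|t|^2)$. We use the elementary inequalities
$$\omega(a+b)\le4\omega(a)+4\omega(b),\qquad|a|\min(1,|b|)\le\omega(a)+\omega(b),\qquad\mathbb E|X|\le\sqrt{\mathbb E\omega(X)}+\mathbb E\omega(X).$$
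For $k\ge1$, and deterministic $M$ and $z$ of bounded norm,
$$\mathbb E\,\omega\Big(y_k^*My_k^\sharp-\frac1K\operatorname{tr}MP_k^*\Big)\le C\nu,\qquad\mathbb E\min(1,|z^*y_k|^4)\le C\nu/K.\tag{36}$$
For the first bound, the off-diagonal part in $w_k$ has second moment $O(1/K)$. Split each diagonal term according to whether $|W_{nk}|^2\le K$, and center the two pieces. One sum has second moment $O(\nu)$ and the other has first absolute moment $O(\nu)$. For the second bound, split $w_k$ in the same way. One part of $z^*y_k$ has fourth moment $O(\nu/K)$ and the other has second moment $O(\nu/K)$.

Consider the trace of a product of boundedly many factors, each equal to $Q$, $\bar Q$ or a bounded deterministic matrix. By (11), removing a column changes it by $O(1)$. By the Efron–Stein inequality, its variance is $O(K)$. If $M_k$ is such a product formed with $Q_k$, then (36) gives
$$\mathbb E\,\omega(X-\mathbb EX)\le C\nu,\qquad\mathbb E|X-\mathbb EX|\le C\sqrt\nu\qquad\text{for }X=y_k^*M_ky_k^\sharp.\tag{37}$$

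*Part 1.* Let $\|S\|\le1$. Put $a_k'=\mathbb EZ_k\in[1,\Lambda]$, $\zeta_k=Z_k-a_k'$, $T'=T(a')$ and $X_k=y_k^*Q_kST'y_k$. The identity
$$Q=T'+T'\sum_{k=1}^K\Big(\frac{D_k}{Ka_k'}-y_ky_k^*\Big)Q\tag{38}$$
and (11) give
$$\mathbb E\operatorname{tr}S(Q-T')=\sum_k\frac1{a_k'}\mathbb E\frac{X_k\zeta_k}{Z_k}+O(1).$$
We have $|\zeta_k|/Z_k\le\Lambda\min(1,|\zeta_k|)$ and $\mathbb E(\zeta_k/Z_k)=-\mathbb E\,\zeta_k^2/(a_k'Z_k)$. Centering $X_k$, we bound each summand by $C\mathbb E\omega(X_k-\mathbb EX_k)+C\mathbb E\omega(\zeta_k)\le C\nu$.

This proves part 1 with $T'$ in place of $T$. Applying it to $D_k$ gives $|a_k'-\Psi_k(a')|\le C\nu$. By (35), $\|T'-T\|$ and $|a_k'-a_k|$ are $O(\nu)$, and part 1 follows.

*Part 2.* Let $B=R_0^*QR_0$. By Efron–Stein, (11) and the second bound in (36), $\operatorname{Var}b_{nn}\le C\nu$. Part 1 with $S=R_0\operatorname{diag}(\pm1)R_0^*$ gives $\sum_n|\mathbb Eb_{nn}-[R_0^*TR_0]_{nn}|\le CK\nu$. The terms containing $\kappa_n$ in $\mathbb Ev_K$ and $K\Theta_K^2$ therefore differ by $O(K\sqrt\nu)$.

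For the other terms we adapt the linear system of [1]. Fix $\sharp$ and put $u_\ell=K^{-1}\mathbb E\operatorname{tr}QP_0Q^\sharp P_\ell^*$ for $0\le\ell\le K$. Expand the first $Q$ by (38), with $a,T$ in place of $a',T'$. Part 1 and (11) give
$$u_\ell=G_{\ell0}+O(\nu)+\frac1K\sum_k\mathbb E\Big[\frac{\operatorname{tr}D_kQP_0Q^\sharp P_\ell^*T}{Ka_k}-\frac{X_k}{Z_k}+\frac{X_k'X_k''}{Z_k^2}\Big],$$
where now
$$X_k=y_k^*Q_kP_0Q_k^\sharp P_\ell^*Ty_k,\qquad X_k'=y_k^*Q_kP_0Q_k^\sharp y_k^\sharp,\qquad X_k''=(y_k^\sharp)^*Q_k^\sharp P_\ell^*Ty_k.$$
By (37), the first two terms in the bracket cancel in expectation up to $O(\sqrt\nu)$. By (37) and part 1, the variables $X_k'',X_k',Z_k$ are within $O(\sqrt\nu)$ in $L^1$ of $G_{\ell k},u_k,a_k$. Since $|X_k'|\le CZ_k$ and $Z_k\ge1$, we can replace them in this order. We obtain
$$u_\ell=G_{\ell0}+\frac1K\sum_{k=1}^K\frac{G_{\ell k}u_k}{a_k^2}+O(\sqrt\nu),\qquad0\le\ell\le K.$$
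Solve the equations with $\ell\ge1$ using the bound on $(I-A)^{-1}$, and substitute in the equation with $\ell=0$. This gives $u_0=\gamma^\sharp+O(\sqrt\nu)$.

*Part 3.* We have $m_K=\operatorname{tr}D_0Q_k-X/Z_k$, with $0\le X=y_k^*Q_kD_0Q_ky_k\le CZ_k$. Let $\hat X,\hat Z$ be the means of $X,Z_k$ over $y_k$ alone. Then
$$|X/Z_k-\hat X/\hat Z|\le C\min\big(1,|X-\hat X|+|Z_k-\hat Z|\big).$$
By (36), the variance of $m_K$ in $y_k$ is $O(\nu)$, whatever the other columns are. The martingale differences $d_k$ of $m_K$ along the columns are thus bounded, with conditional variance $O(\nu)$. For $|\lambda|\le1$, the conditional mean of $e^{\lambda d_k}$ is at most $1+C\lambda^2\nu$. Both claims follow.

*Part 4.* By (6) and (11), changing one column changes $v_K$ by $O(1)$. The bounded differences inequality applies. ∎

### C. Proof of Lemma 1

View each $U_n$ as a vector of $\mathbb R^2$. Split the matrix of $H$ into its $2\times2$ diagonal blocks and a remainder $A$, with $\|A\|\le4$. By Cauchy–Schwarz, it suffices to treat each part with $2s$ in place of $s$. The diagonal part is a sum of independent, centered, bounded terms with variances $O(s^2)$, so it satisfies the claim.

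For the remainder we use the decoupling inequality [21, Theorem 6.1.1], whose proof is unchanged for blocks. With $u'$ an independent copy of $u$, it gives
$$\mathbb Ee^{2su^TAu}\le\mathbb Ee^{u^Tz},\qquad z=8sAu'.$$
By Taylor's formula, for fixed $z$,
$$\mathbb Ee^{U_n^Tz_n}\le1+C|z_n|^2+C|z_n|^3+C|z_n|^4e^{L|z_n|}\le e^{C|z_n|^2}\big(1+CL^{-4}e^{L^2|z_n|^2}\big).$$
Another use of Cauchy–Schwarz yields
$$\big(\mathbb Ee^{u^Tz}\big)^2\le\mathbb Ee^{Cs^2\|u'\|^2}\ \sum_{\mathcal I}(CL^{-4})^{|\mathcal I|}\,\mathbb Ee^{2L^2\|z_{\mathcal I}\|^2},$$
where $\mathcal I$ runs over all sets of indices. The first factor is at most $e^{CNs^2}$.

Let $\zeta$ be a standard Gaussian vector of $\mathbb R^{2|\mathcal I|}$. Hoeffding's lemma applied to $u'$ gives
$$\mathbb Ee^{2L^2\|z_{\mathcal I}\|^2}=\mathbb Ee^{2L\zeta^Tz_{\mathcal I}}\le\mathbb Ee^{2048L^4s^2\|\zeta\|^2}=\mathbb Ee^{\|\zeta\|^2/32}\le2^{|\mathcal I|}.$$
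The sum over $\mathcal I$ is therefore at most $(1+CL^{-4})^N\le e^{CNs^2}$. ∎
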